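# Exact Convex Relaxation of Joint Conductor Sizing and Reactive Power Optimization in Tree Networks Without Reverse Real Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**—Exactness results for optimal power flow take the lines as given. We treat the line resistances as decisions too, under the nonlinear AC equations of a tree network. Real loads and reactances are given, real power flows away from the substation, and voltages have no upper bounds. The reactive flow on each line, in either direction, is limited by the real load that the line serves. We give a relaxation that is convex when the costs and decision sets are convex in the log-resistances and reactive loads. It is exact if there is no reverse reactive flow. When reactive sources can be turned down, it is also exact if the r/x ratio is required to be non-decreasing away from the substation. That requirement can be dropped if there is one scenario, real loads are nonnegative, and the conductors are sized under a common cost curve, with size bounds in place of current limits. Widening the reactive flow limit by any fixed factor greater than one makes the problem NP-hard.

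## I. INTRODUCTION

A feeder planner can lower losses and raise voltages by buying thicker conductors or by injecting reactive power. The two choices interact through the power flow equations, so they should be made together.

For given conductors, the second choice is an optimal power flow (OPF) problem, which has a second-order-cone relaxation (SOCR) [2], [3]. Gan, Li, Topcu, and Low [1] proved that SOCR is exact on trees without voltage upper bounds under four alternative conditions. Their most practical condition excludes reverse real power flow and asks that the ratio r/x be non-decreasing away from the substation. They support the latter by observing that feeders are built with thinner and thinner lines. Later work weakened these conditions and added constraints [4]–[6]; see [7], [8] for surveys. These results all fix the impedances. When the resistances vary, SOCR contains products of variables and is no longer convex.

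Conductor selection has instead been treated by approximate models and mixed-integer programming [9]–[11]. The closest convex result comes from circuit design. The Elmore delay of a tree has the same form as a linearized voltage drop. Wire sizing under that model is convex in logarithmic variables [12], [13], and optimal wires taper [14]. Logarithmic variables, however, cannot represent a reactive flow that changes sign, and they make a linear cost of compensation concave.

We take logarithms of resistances and squared currents only, and keep reactive power and squared voltage linear. This works because $\log(P^2+Q^2)$ is convex in $Q$ for $|Q|\le P$, that is, for power factors of at least $1/\sqrt2$. Assume such a power factor limit, given reactances and real loads, no reverse real flow, and no voltage upper bounds. We prove that the resulting relaxation is exact in each of the following cases.

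- (1) Reactive power never flows toward the substation.
- (2) Reactive sources can be turned down, and r/x is required to be non-decreasing away from the substation.
- (3) Reactive sources can be turned down, there is one scenario with nonnegative real loads, and the conductors are sized under a common cost curve, with size bounds in place of current limits.

Cases (1) and (2) allow any number of load scenarios. Case (3) assumes neither a direction of reactive flow nor an ordering of r/x, and its optimum can violate all four conditions of [1]. The optimality of the conductors replaces the ordering. None of the cases needs light loading. To our knowledge, these are the first exactness results for a convex relaxation that optimizes conductors and reactive power together under the AC equations.

We also show that the ordering assumed in [1] is a consequence of optimal sizing when every bus consumes real and reactive power, and that a wider power factor limit leads to NP-hardness. Section II formulates the problem, Section III states the results, and Section IV applies them. The technical lemmas are in the appendix.

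## II. THE DESIGN PROBLEM AND ITS CONVEX RELAXATION

### A. Notation

The network is a tree on buses $0,\dots,N$, rooted at the substation $0$. Line $j\ge1$ joins bus $j$ to its parent, which is written $i$ when $j$ is clear. Let $\mathcal C_j$ be the set of children of $j$, and $\mathcal D_j$ the set of buses strictly below $j$.

Line $j$ has resistance $r_j>0$, reactance $x_j>0$, and ratio $\eta_j:=r_j/x_j$. It carries squared current magnitude $\ell_j$ and *delivers* real and reactive power $P_j,Q_j$ to bus $j$. The flows at its sending end are
$$\hat P_j:=P_j+r_j\ell_j,\qquad \hat Q_j:=Q_j+x_j\ell_j .$$
Bus $j$ has net loads $p_j,q_j$ and squared voltage magnitude $v_j$. The value $v_0>0$ is fixed.

There are $T$ scenarios. The impedances are common to all of them. The other electrical quantities have one copy per scenario, and we usually omit the scenario index $t$. As in [1], define
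$$P_j^{\rm lin}:=p_j+\sum_{k\in\mathcal D_j}p_k,\qquad Q_j^{\rm lin}(q):=q_j+\sum_{k\in\mathcal D_j}q_k .$$
**Throughout, $x$ and $p$ are given, and $P_j^{\rm lin}>0$ for every line and scenario.** Distributed generation is allowed as long as this inequality holds.

### B. The Design Problem

Written with delivered flows, the branch flow equations [15] are
$$P_j=p_j+\sum_{k\in\mathcal C_j}(P_k+r_k\ell_k),\tag{1}$$
$$Q_j=q_j+\sum_{k\in\mathcal C_j}(Q_k+x_k\ell_k),\tag{2}$$
$$v_i=v_j+2(r_jP_j+x_jQ_j)+(r_j^2+x_j^2)\ell_j,\tag{3}$$
$$\ell_j=(P_j^2+Q_j^2)/v_j.\tag{4}$$
The joint design and OPF problem minimizes the cost of conductors, compensation, and losses.

**DOPF:**
$$\min_{r,q,P,Q,\ell,v}\quad c(r)+g(q)+\sum_{t=1}^T h_t\sum_{j=1}^N r_j\ell_j^t\tag{5}$$
subject to (1)–(4) and
$$v_j\ge\underline v_j,\tag{6}$$
$$-P_j^{\rm lin}\le Q_j^{\rm lin}(q),\qquad Q_j\le P_j^{\rm lin},\tag{7}$$
$$\big(P_j^2+\max\{Q_j,-Q_j^{\rm lin}(q)\}^2\big)/v_j\le\bar\ell_j(r_j)\tag{8}$$
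for every line and scenario, together with
$$r\in\mathcal R,\qquad q=(q^1,\dots,q^T)\in\mathcal Q.\tag{9}$$
Here $h_t>0$ and $\underline v_j>0$. The sets $\mathcal R\subset(0,\infty)^N$ and $\mathcal Q$ are compact, and $c$, $g$, and $\bar\ell_j>0$ are continuous. Constraint (8) may be omitted on any line.

*Remark 1:* Since $Q_j\ge Q_j^{\rm lin}(q)$, constraint (7) keeps the delivered power factor at least $1/\sqrt2$, leading or lagging. Constraint (8) implies the current limit $\ell_j\le\bar\ell_j(r_j)$ and coincides with it when $Q_j^{\rm lin}(q)\ge0$. Otherwise it estimates the reverse flow by its lossless value, a device used in [6].

*Remark 2:* Capacitor sizing is included. If $d_j^t$ is the uncompensated reactive demand, the rating needed at bus $j$ is $\max_t(d_j^t-q_j^t)$, a convex function that can be priced in $g$.

*Remark 3:* As in [1], there is no voltage upper bound. If $r\ge\underline r$ on $\mathcal R$, then $v_j\le v_0-2\sum_k(\underline r_kP_k^{\rm lin}+x_kQ_k^{\rm lin}(q))$, where the sum is over the path from $0$ to $j$. Following [4], one can enforce an upper bound conservatively by limiting this affine function in $\mathcal Q$.

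### C. Log-Convex Relaxation

We keep (1) and weaken (2)–(4) to
$$Q_j\ge q_j+\sum_{k\in\mathcal C_j}(Q_k+x_k\ell_k),\tag{10}$$
$$v_i\ge v_j+2(r_jP_j+x_jQ_j)+(r_j^2+x_j^2)\ell_j,\tag{11}$$
$$\ell_j\ge(P_j^2+Q_j^2)/v_j.\tag{12}$$

**LCR:** minimize (5) subject to (1) and (6)–(12).

Every feasible point of LCR satisfies $\ell_j>0$ and $Q_j\ge Q_j^{\rm lin}(q)$, and therefore
$$|Q_j|\le P_j^{\rm lin}\le P_j.\tag{13}$$

**Lemma 1:** *Suppose that $\mathcal R$ and $c$ are convex in $\log r$, that $\mathcal Q$ and $g$ are convex, and that each $\log\bar\ell_j$ is concave in $\log r_j$. After $P$ is eliminated by (1), LCR is a convex program in $(\log r,\log\ell,q,Q,v)$.*

*Proof:* By (1), $P_j=P_j^{\rm lin}+L_j$ with $L_j=\sum_{k\in\mathcal D_j}r_k\ell_k$. The losses in (5) and the nonlinear terms of (10) and (11) are then positive combinations of exponentials of affine functions. Thus (6), (7), and (9)–(11) define a convex set, on which (13) holds.

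For $D>0$, the derivative of $\frac12\log(D+s^2)$ is $s/(D+s^2)$, and
$$s\mapsto \frac{s}{D+s^2}\ \text{ is increasing for } s^2\le D.\tag{14}$$
Hence $(P_j^{\rm lin})^2+Q_j^2$ is log-convex on this set. Sums and products preserve log-convexity, so
$$P_j^2+Q_j^2=\big((P_j^{\rm lin})^2+Q_j^2\big)+2P_j^{\rm lin}L_j+L_j^2$$
is log-convex. Constraint (12), in the form $\log(P_j^2+Q_j^2)-\log v_j\le\log\ell_j$, is therefore convex. The same argument covers (8), because the maximum there is convex and takes values in $[0,P_j^{\rm lin}]$. ∎

A conductor cost proportional to any positive power of the cross-section is convex in $\log r$, so economies of scale are allowed.

**Definition 1:** LCR is *exact* if each of its solutions becomes a solution of DOPF when $q$ is replaced by the loads that its flows imply, namely $Q_j-\sum_{k\in\mathcal C_j}\hat Q_k$.

## III. EXACTNESS OF LCR

We say that the sources are *switchable* if any negative entry of any $q\in\mathcal Q$ can be raised, to any value up to zero, without leaving $\mathcal Q$ or increasing $g$.

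We say that the conductors are *freely sized* if (8) is absent and
$$\mathcal R=\{r:\underline\eta_j\le\eta_j\le\bar\eta_j\ \text{for all } j\},\qquad c(r)=\sum_j x_j\,C(\log\eta_j).$$
Here $C$ is convex and differentiable, and $\underline\eta_j\le\underline\eta_k$ and $\bar\eta_j\le\bar\eta_k$ for $j\ge1$, $k\in\mathcal C_j$. This describes lines with a common reactance per unit length and a common cost curve per unit length. The bounds may be the same everywhere, or may demand larger minimum sizes near the substation. The ratios themselves need not be ordered.

**Theorem 1:** *Under the assumptions of Sections II-A and II-B, each of the following conditions implies that LCR is exact.*

- *(i) $Q_j^{\rm lin}(q)\ge0$ for all $q\in\mathcal Q$, all lines, and all scenarios.*
- *(ii) The sources are switchable, and every $r\in\mathcal R$ has $\eta_j\le\eta_k$ for $j\ge1$, $k\in\mathcal C_j$.*
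- *(iii) The sources are switchable, the conductors are freely sized, $T=1$, and $p\ge0$.*

All three conditions concern the data only. By Lemma 2 in the appendix, LCR has a solution whenever it is feasible. Under any of the conditions, it therefore decides the feasibility of DOPF and gives its global optimum.

The ordering in (ii) is linear in $\log r$, so imposing it as a design rule preserves convexity. Exactness under (i) and (ii) does not need $\mathcal R$ to be convex. With a finite catalog, LCR is an exact mixed-integer convex formulation.

Switchability is not needed in [1], but it cannot simply be dropped from (ii) or (iii). On a lightly loaded single line with a fixed $q_1<0$, LCR would use slack in (10) to absorb the unwanted injection.

*Remark 4:* The reactances may depend on the conductors if $q$ is fixed with $Q^{\rm lin}(q)\ge0$. Suppose that $\log x_j$ is convex in $\log r_j$. Keep (2) as an equality and drop (7). Then $Q_j$, like $P_j$, is a sum of log-convex terms, so Lemma 1 still holds. The proof of Lemma 3(a) gives exactness, with $\beta\ge0$ now following from (17).

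The next result derives the ordering assumed in [1].

**Theorem 2:** *Suppose that the conductors are freely sized, that $p\ge0$, and that $q\ge0$ for all $q\in\mathcal Q$. For any number of scenarios, every solution of DOPF has $\eta_j\le\eta_k$ for $j\ge1$, $k\in\mathcal C_j$.*

For the class of costs in Lemma 1, the constant in (7) cannot be improved.

**Theorem 3:** *Fix $\tau>1$ and replace $P_j^{\rm lin}$ by $\tau P_j^{\rm lin}$ in (7). There is $\delta>0$ such that computing the optimal value of DOPF within $\delta$ is NP-hard. This holds for star networks with $T=1$ and a logarithmic conductor cost, whose data satisfy the hypotheses of Lemma 1 and conditions (i) and (ii).*

Theorems 2 and 3 are proved in the appendix. The proof of Theorem 1 borrows from [1] the idea of comparing the multipliers of adjacent lines.

*Proof of Theorem 1:* Take a solution of LCR. By Lemma 3(a), the multipliers of (11) and (12) are positive, so both constraints are tight. It remains to treat (10).

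Under (i), every $Q_j$ is nonnegative. Equation (17) then shows that the multiplier of (10) is positive, so (10) is tight.

Under (ii) or (iii), raise each negative $q_j$ until it reaches zero or (10) becomes tight at $j$. This increases $Q^{\rm lin}(q)$ and so preserves (7) and (8). By switchability, the new point also solves LCR. Suppose that (10) is still strict at some bus $j$. Then $q_j\ge0$, and Lemma 5 gives a child $k$ with
$$\eta_k<\eta_j,\qquad \hat Q_k<0,\qquad \eta_k|\hat Q_k|<\eta_j|Q_j|.$$
The first inequality contradicts (ii). Under (iii), the three together contradict Lemma 6.

The resulting point therefore satisfies (1)–(4). It is optimal for a relaxation of DOPF, so it solves DOPF. ∎

## IV. CASE STUDY

We first show that (iii) reaches designs that (i) and (ii) do not. Take the path $0$–$1$–$2$ with
$$x_1=x_2=\varepsilon,\quad p=(0,1),\quad q_1=\tfrac12,\quad q_2\in[-\tfrac34,0],\quad \eta_1,\eta_2\in[\tfrac12,2].$$
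Let $v_0=1$, $\underline v_j=1-8\varepsilon/3$, $T=h_1=1$, and $g=0$. Omit (8), and let $c=\varepsilon\kappa(1/\eta_1+1/\eta_2)$ with $\kappa=(143/125)^2$. Condition (iii) holds for all $0<\varepsilon<3/8$.

As $\varepsilon\to0$, the objective divided by $\varepsilon$ converges uniformly to
$$\kappa/\eta_1+\kappa/\eta_2+\eta_1\big(1+(q_2+\tfrac12)^2\big)+\eta_2(1+q_2^2),$$
and the rescaled voltage constraints converge uniformly to
$$\eta_1+q_2+\tfrac12\le\tfrac43,\qquad \eta_1+\eta_2+2q_2+\tfrac12\le\tfrac43 .$$
The limit problem is strictly feasible and is strictly convex in $(\log\eta,q_2)$. Its KKT conditions hold at
$$(\eta_1,\eta_2,q_2)=(143/150,\ 22/25,\ -1/2),$$
with multipliers $0$ and $11/25$. The solutions of DOPF thus converge to this point. For small $\varepsilon$, the optimal outer line is about 8% larger in cross-section than the inner line and carries reverse reactive flow. None of the four conditions of [1] holds for this design.

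We next consider manufactured sizes. Suppose that a catalog offers finitely many ratios from $\underline\eta$ to $\bar\eta$, with consecutive ratios differing by a factor of at most $\gamma$. A *catalog design* builds each line from one or more catalog segments in series.

**Corollary 1:** *Assume (iii) with common bounds $\underline\eta,\bar\eta$, with $g\ge0$, and with conductor cost proportional to the volume of metal. A solution of LCR yields a feasible catalog design with at most two segments per line, whose total cost is at most $1+(\gamma-1)^2/(4\gamma)$ times that of any feasible catalog design.*

*Proof:* A line with length fractions $\theta_m$ of ratios $\eta^{(m)}$ has ratio $\sum_m\theta_m\eta^{(m)}$. Its cost is proportional to $\sum_m\theta_m/\eta^{(m)}$, which by Jensen's inequality is at least that of the uniform line with the same ratio. So LCR bounds the cost of every feasible catalog design from below.

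Conversely, write each optimal $\eta_j$ as $\theta\eta'+(1-\theta)\eta''$ for consecutive catalog ratios. The impedance is unchanged, and the cost of the line is multiplied by
$$1+\theta(1-\theta)\frac{(\eta''-\eta')^2}{\eta'\eta''}\le1+\frac{(\gamma-1)^2}{4\gamma}.$$
The other costs are unchanged and nonnegative. ∎

Consecutive American wire gauges have $\gamma\approx1.261$. If all of them are available, the excess cost is below 1.4% for a network of any size.

## V. CONCLUSION

On a tree with given reactances and real loads, no reverse real flow, no voltage upper bounds, and the power factor limit (7), conductors and reactive power can be optimized together by one convex program. This requires the convex data of Lemma 1 and one of the conditions of Theorem 1. Under condition (iii), optimal sizing takes the place of the r/x ordering of [1]. We have not proved exactness for free sizing with several scenarios and reverse reactive flow. We also have not treated conductor-dependent reactances together with controllable reactive power.

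## APPENDIX

**Lemma 2:** *If LCR is feasible, it has a solution.*

*Proof:* The variables $r$ and $q$ lie in compact sets. On a sublevel set of (5), $\ell$ is bounded, and then so are $P$, $Q$, and $v$ by (1), (13), (6), and (11). The sublevel set is closed, hence compact. ∎

In Lemmas 3–6, fix a solution of LCR and hold $q$ at its value there. When $r$ is fixed or freely sized, the subtrees attached to bus $0$ do not interact. We treat them separately, and so assume that line $1$ is the only line at the substation.

A *price system* for a scenario is a family of nonnegative numbers $\alpha_0,\alpha_j,\beta_j,w_j,\lambda_j,a_j,b_j,u_j$ that satisfies, with $\beta_0:=0$,
$$\lambda_j=\alpha_ir_j+\beta_ix_j+w_j(r_j^2+x_j^2),\tag{15}$$
$$\alpha_j=\alpha_i+2w_jr_j+2\lambda_jP_j/v_j+a_j,\tag{16}$$
$$\beta_j=\beta_i+2w_jx_j+2\lambda_jQ_j/v_j+b_j,\tag{17}$$
$$w_j=W_j+\lambda_j\frac{P_j^2+Q_j^2}{v_j^2},\qquad W_j:=u_j+\sum_{k\in\mathcal C_j}w_k.\tag{18}$$
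We also require that $\beta_j$, $w_j$, and $\lambda_j$ vanish when (10), (11), and (12), respectively, are strict, that $b_j=0$ when $Q_j\le0$, and that $a=0$ when (8) is absent. The system is *positive* if $\alpha_j,w_j,\lambda_j>0$ for all $j\ge1$.

**Lemma 3:** *(a) Every scenario has a positive price system.*

*(b) Under free sizing, there are price systems, one per scenario and at least one of them positive, such that $\pi_j:=\sum_t(\alpha_i^t\ell_j^t+2w_j^t\hat P_j^t)$ satisfies*
$$k\in\mathcal C_j,\ \ \eta_k<\eta_j\quad\Longrightarrow\quad\eta_k\pi_k\ge\eta_j\pi_j.\tag{19}$$

*Proof:* We use the Fritz John rule [16, Theorem 6.1.1]. Let $\xi$ minimize a $C^1$ function over a closed convex set $\Xi$, subject to finitely many $C^1$ equalities and inequalities. Then there are multipliers, not all zero, that are nonnegative for the objective and the inequalities and obey complementary slackness. Their Lagrangian satisfies $\nabla L(\xi)^{\mathsf T}(\xi'-\xi)\ge0$ for all $\xi'\in\Xi$.

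For (a), fix $r$ and apply the rule to the variables $(P,Q,\ell,v)$ of one scenario, after two preparations. First, split (8) into two $C^1$ constraints, replacing the maximum by $\max\{Q_j,0\}$ in one and by the constant $\max\{-Q_j^{\rm lin},0\}$ in the other. Second, at a leaf with $Q_j=q_j=p_j$, hold $Q_j$ constant and discard (7) and (10) there.

Let $\mu$ be the multiplier of the objective, and put $\alpha_0=\mu h_t$. Write (1) and (10)–(12) as right side minus left side, with multipliers $\alpha_j-\alpha_0$, $\beta_j$, $w_j$, and $\lambda_j$. Let $a_j$, $b_j$, and $-u_j$ be the contributions of (6)–(8) to the derivatives in $P_j$, $Q_j$, and $v_j$. These have the required signs and zeros.

Stationarity in $\ell_j,P_j,Q_j,v_j$ is then (15)–(18). At the special leaves, set $b_j=0$ and define $\beta_j\ge0$ by (17). Equation (16) gives $\alpha_j\ge\alpha_0\ge0$. We thus have a price system.

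Suppose that $w_1=0$. Since every $P_j>0$, equation (18) gives $w=\lambda=u=0$. The multipliers of (6) and (8) then vanish, so $a=0$. By (15), $\alpha_0=0$ and $\beta$ vanishes at every bus that has a child. Hence $\alpha=0$ by (16), and $b_j=\beta_j$ by (17). At a leaf, this common value can be positive only if (10) and the upper limit in (7) are both tight, which is the discarded case. So all multipliers vanish, a contradiction.

Thus $w_1>0$. Equation (16) gives $\alpha_j>0$ for $j\ge1$. Then (15) gives $\lambda_j>0$, and (18) gives $w_j>0$.

For (b), apply the rule to all scenarios together, and let $\rho_j:=\log\eta_j$ vary in its interval. The argument above shows that $w_1>0$ in at least one scenario, whose price system is then positive. Also
$$\partial L/\partial\rho_j=x_j\big(\mu C'(\rho_j)+\eta_j\pi_j\big).$$
If $k\in\mathcal C_j$ and $\eta_k<\eta_j$, the ordering of the bounds gives $\eta_j>\underline\eta_j$ and $\eta_k<\bar\eta_k$. So $\rho_j$ can decrease and $\rho_k$ can increase. Since $C'$ is non-decreasing,
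$$\eta_k\pi_k\ge-\mu C'(\rho_k)\ge-\mu C'(\rho_j)\ge\eta_j\pi_j.\qquad∎$$

By part (a), equations (3) and (4) hold. In particular, (18) reads $w_j=W_j+\lambda_j\ell_j/v_j$.

**Lemma 4:** *For every line and every price system:*

*(a) $\hat P_j^2+\hat Q_j^2=\ell_jv_i$, and if $\hat Q_j\le0$ then $|\hat Q_j|/v_i\le|Q_j|/v_j$;*

*(b) $\alpha_jr_j+\beta_jx_j\ge\lambda_jv_i/v_j$;*

*(c) if $a_j=0$, then $\alpha_i\ell_j+2w_j\hat P_j=\alpha_j\ell_j+2W_jP_j$.*

*Proof:* (a) Multiplying (3) by $\ell_j$ and using (4) gives the identity. If $\hat Q_j\le0$, then $|\hat Q_j|\le|Q_j|\le P_j\le\hat P_j$ by (13). Hence (14) gives
$$\frac{|\hat Q_j|}{v_i}=\frac{\ell_j|\hat Q_j|}{\hat P_j^2+\hat Q_j^2}\le\frac{\ell_j|\hat Q_j|}{P_j^2+\hat Q_j^2}\le\frac{\ell_j|Q_j|}{P_j^2+Q_j^2}=\frac{|Q_j|}{v_j}.$$

(b) Add $r_j$ times (16) to $x_j$ times (17), and use (15):
$$\alpha_jr_j+\beta_jx_j\ge\lambda_j+w_j(r_j^2+x_j^2)+2\lambda_j(r_jP_j+x_jQ_j)/v_j.$$
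Now apply $w_j\ge\lambda_j\ell_j/v_j$ and (3).

(c) Eliminate $\alpha_i$ by (16). The left side becomes $\alpha_j\ell_j+2(w_j-\lambda_j\ell_j/v_j)P_j$. ∎

**Lemma 5:** *Suppose that, in some scenario, (10) is strict at $j$ and $q_j\ge0$. Then some $k\in\mathcal C_j$ has $\eta_k<\eta_j$, $\hat Q_k<0$, and $\eta_k|\hat Q_k|<\eta_j|Q_j|$.*

*Proof:* Take a positive price system. Strictness gives $\beta_j=0$, so (17) and (18) imply
$$W_jx_j+\lambda_j\hat Q_j/v_j\le0 .$$
Hence $\hat Q_j\le0$ and $Q_j<0$. Lemma 4(b) gives $\lambda_j/v_j\le\alpha_jr_j/v_i$. Together with Lemma 4(a), this yields
$$W_j\le\alpha_j\eta_j|\hat Q_j|/v_i\le\alpha_j\eta_j|Q_j|/v_j.\tag{20}$$

Let $K:=\{k\in\mathcal C_j:\hat Q_k<0\}$. Because (10) is strict and $q_j\ge0$, we have $0>Q_j>\sum_{k\in K}\hat Q_k$. So $K$ is nonempty and
$$|Q_j|<\sum_{k\in K}|\hat Q_k|.\tag{21}$$

For $k\in K$ we have $Q_k<0$, so $b_k=0$. Since $\beta_k\ge0=\beta_j$, equation (17) for line $k$ gives $w_kx_k\ge\lambda_k|Q_k|/v_k$. Also $\lambda_k>\alpha_jr_k$ by (15). Lemma 4(a) for line $k$ now yields
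$$w_k>\alpha_j\eta_k|Q_k|/v_k\ge\alpha_j\eta_k|\hat Q_k|/v_j.\tag{22}$$

As $W_j\ge\sum_{k\in K}w_k$, inequalities (20) and (22) give
$$\sum_{k\in K}\eta_k|\hat Q_k|<\eta_j|Q_j|.$$
Each term of the sum is therefore less than $\eta_j|Q_j|$. By (21), at least one $k\in K$ has $\eta_k<\eta_j$. ∎

**Lemma 6:** *Assume free sizing, $T=1$, and $p\ge0$. If $k\in\mathcal C_j$ has $\eta_k<\eta_j$ and $\hat Q_k<0$, then $\eta_k|\hat Q_k|\ge\eta_j|Q_j|$.*

*Proof:* Take the positive price system of Lemma 3(b), and put
$$D:=P_j^2+2v_jW_jP_j/\alpha_j .$$
Lemma 4(c) gives $v_j\pi_j/\alpha_j=D+Q_j^2$. Since $p_j\ge0$, we have $\hat P_k\le P_j$. Using also $w_k\le W_j$ and Lemma 4(a),
$$v_j\pi_k/\alpha_j=\hat P_k^2+\hat Q_k^2+2v_jw_k\hat P_k/\alpha_j\le D+\hat Q_k^2 .$$
So (19) implies
$$\eta_k(D+\hat Q_k^2)\ge\eta_j(D+Q_j^2).\tag{23}$$
As $\eta_k<\eta_j$, this forces $|\hat Q_k|>|Q_j|$. Moreover $|\hat Q_k|\le|Q_k|\le P_k\le P_j\le\sqrt D$. By (14),
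$$\frac{|\hat Q_k|}{D+\hat Q_k^2}\ge\frac{|Q_j|}{D+Q_j^2}.$$
Multiplying this inequality by (23) proves the lemma. ∎

*Proof of Theorem 2:* Condition (i) holds, so by Lemma 2 and Theorem 1 every solution of DOPF solves LCR. Take the price systems of Lemma 3(b). For $k\in\mathcal C_j$, every scenario has
$$0\le\hat P_k\le P_j,\qquad 0\le\hat Q_k\le Q_j,\qquad w_k\le W_j .$$
Lemma 4(a) gives $\ell_k\le\ell_j$, and Lemma 4(c) then gives $\pi_k\le\pi_j$. Also $\pi_j>0$. Thus $\eta_k<\eta_j$ would contradict (19). ∎

*Proof of Theorem 3:* We reduce from Subset Sum, which was also used on star networks in [17]. Choose rationals $1<s_1<s_2\le\min\{\tau,2\}$. Let $v_0=h_1=1$, $\underline v_j=1/2$, and $g=0$, and omit (8).

Consider one line with a scale $n>0$ and data
$$x=\varepsilon/n,\quad p=n,\quad q=ns,\quad s\in[s_1,s_2],\quad \eta\in[1/10,1].$$
Give it conductor cost $-\varepsilon n\log\eta$. The widened limit (7) holds, and (3)–(4) reduce to
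$$1=v+2\varepsilon(\eta+s)+\varepsilon^2(1+\eta^2)(1+s^2)/v .$$
For small $\varepsilon$, this has exactly one root $v_\varepsilon(\eta,s)\ge1/2$. The root is smooth in $(\varepsilon,\eta,s)$ and equals $1$ at $\varepsilon=0$. The least cost of the line is $\varepsilon n\psi_\varepsilon(s)$, where
$$\psi_\varepsilon(s):=\min_{1/10\le\eta\le1}\Big\{\frac{\eta(1+s^2)}{v_\varepsilon(\eta,s)}-\log\eta\Big\}.$$

At $\varepsilon=0$, the expression in braces is strongly convex in $\eta$ and has the interior minimizer $1/(1+s^2)$. By the implicit function theorem, $\psi_\varepsilon\to1+\log(1+s^2)$ in $C^2[s_1,s_2]$. Because $s_1>1$, we can fix a rational $\varepsilon>0$ for which $\psi:=\psi_\varepsilon$ has $\psi'>0$ and $\psi''<0$. With $s=s_1+(s_2-s_1)y$, it follows that
$$\psi(s)\ge\psi(s_1)+\Delta y+my(1-y),\qquad 0\le y\le1,$$
where $\Delta:=\psi(s_2)-\psi(s_1)>0$ and $m>0$ are constants.

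Let positive integers $n_1,\dots,n_N$ with sum $A$, and an integer target $0<B<A$, be given. Attach lines of scales $n_1,\dots,n_N$ to the substation. Define $\mathcal Q$ by $y\in[0,1]^N$ and $\sum_jn_jy_j\ge B$, which caps the total compensation. The hypotheses of Lemma 1 and conditions (i) and (ii) hold. Put
$$V^*:=\varepsilon\big[(A-B)\psi(s_1)+B\psi(s_2)\big],\qquad \delta_0:=\varepsilon\min\{\Delta,m/2\}.$$
Every feasible point costs at least
$$V^*+\delta_0\Big[\sum_jn_jy_j-B+2\sum_jn_jy_j(1-y_j)\Big].$$

If some subset sums to $B$, its indicator vector attains $V^*$. Otherwise, round $y$ to a nearest $\bar y\in\{0,1\}^N$. Since $|y_j-\bar y_j|\le2y_j(1-y_j)$, the bracket is at least $|\sum_jn_j\bar y_j-B|\ge1$. The optimal value is then at least $V^*+\delta_0$.

Finally, $V^*$ is itself the optimal value of a two-line instance with fixed loads. Computing both values within $\delta:=\delta_0/5$ therefore decides Subset Sum. ∎
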